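# False and Missing Minima of the $\ell_1$-Rotation Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$-rotation criterion looks for the loading vectors of a factor model among the local minima of the $\ell_1$-norm. We determine how far guarantees of this kind can be improved, with $n$ outcomes and a fixed number $r\ge2$ of factors. First, the largest possible number of local minima with margin at least $m$ has exact order $(n/m)^{r-1}$, for $m$ between a multiple of $(\log n)^r$ and a small multiple of $n$. This order is attained with exactly sparse, well-behaved true loadings, by false minima that all have smaller $\ell_1$-norm than every true loading vector. Second, if a loading vector has $\ell_1$-mass $L$ on its active set, mass $\delta<L$ off it, and margin $m>2\sqrt{L\delta}$, the error-free criterion has a local minimum nearby. The constant and our bound on the distance are both sharp. In particular, the $n^{-1/4}$ theorem of Freyaldenhoven (2023) fails as stated, and we give a corrected version. Third, no procedure can beat the rate $n^{-1/4}$ uniformly under that theorem's assumptions.

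## 1 Introduction

A factor model determines its loading matrix only up to a nonsingular transformation. Freyaldenhoven (2023) proposes to resolve this by minimizing the $\ell_1$-norm over loading vectors of fixed Euclidean length. His key condition concerns what we call the *margin*. Under exact sparsity, this is the smallest rate at which the $\ell_1$-norm rises as a loading vector is rotated. His Theorem 2 shows that an exactly sparse loading vector with positive margin is a local minimum. His Theorem 3 states that, under approximate sparsity and with a margin of order $n^{3/4}$, some local minimum lies within $O_p(n^{-1/4})$ of the truth.

We ask three questions about these results. How many other local minima can look equally convincing? When does the promised minimum exist? Can any method do better than $n^{-1/4}$?

Our main construction answers the first question. Under the assumptions of both theorems, order $n^{(r-1)/4}$ false minima can each have a smaller $\ell_1$-norm, more zeros, and a larger margin than every true loading vector. A packing bound shows that this is the worst possible order. The false minima can be placed near any prescribed rotation that shares no column with the truth.

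For the second question we find a threshold with a sharp constant. The exponent $3/4$ lies exactly on this threshold, so constants decide whether a nearby minimum is guaranteed. We give a two-factor model that satisfies all the assumptions of his Theorem 3 and whose nearest local minimum is asymptotically at least $45^\circ$ from the truth.

For the third question we allow any procedure that reports a bounded list of candidates. When the loading space is known, the best worst-case accuracy under approximate sparsity is of order $n^{-1/4}$ for every margin between zero and $n^{3/4}$.

Multiple local solutions of rotation criteria have been documented by simulation (Nguyen and Waller 2023). The usual response is to restart and keep the best value (e.g., Dallakyan and Pourahmadi 2026). Liu et al. (2023) give an example in which an $\ell_1$ criterion misses the sparse solution, so the mere failure of global optimality is known. Cui et al. (2026) show that a broad class of smooth criteria is biased, and prove local optimality for folded concave ones. These papers do not determine how many local minima there can be.

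In neighboring problems, Wang, Wu and Yu (2020) show that the true dictionary is the only sharp local minimum of an $\ell_1$ objective under certain random models. Wang, Díaz and Jiang (2026) prove a polynomial lower bound on the expected number of sharp spurious minima in robust phase retrieval. First-order conditions resembling the margin appear in Gribonval and Schnass (2010), and Ding et al. (2019) give perturbation bounds for $\ell_1$ minimization on a sphere. To our knowledge, the count by margin, the exact threshold, and the optimal rate below are new.

## 2 Preliminaries

Let $X=F\Lambda^{*\top}+e$, where $\Lambda^*$ is $n\times r$ of full rank and its columns $\lambda^*_{\bullet k}$ have squared length $n$. The factors may be correlated. Write $E$ for the column space of $\Lambda^*$ and
$$\mathbb S=\{\lambda\in E:\|\lambda\|_2^2=n\},\qquad V(\lambda)=\{v\in\mathbb S:v\perp\lambda\}.$$
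Without estimation error, the criterion is $\|\lambda\|_1$ on $\mathbb S$. We count local minima up to sign, and set $\operatorname{dist}(\lambda,\mu)=\|\lambda-\mu\|_2/\sqrt n$.

Let $\lambda\in\mathbb S$, and let $\mathcal A$ be a set of indices on which $\lambda$ is nonzero. With superscripts denoting restriction, define
$$L=\|\lambda^{\mathcal A}\|_1,\qquad \delta=\|\lambda^{\mathcal A^c}\|_1,\qquad \beta(v)=\Big|\sum_{i\in\mathcal A}\operatorname{sgn}(\lambda_i)v_i\Big|.$$
The *margin* is
$$m(\lambda,\mathcal A)=\min_{v\in V(\lambda)}\big(\|v^{\mathcal A^c}\|_1-\beta(v)\big).$$
If no set is mentioned, $\mathcal A$ is the support of $\lambda$. The margin is then the smallest directional derivative of $\|\cdot\|_1$ at $\lambda$ over $V(\lambda)$, and a positive margin makes $\lambda$ a strict local minimum.

The following conditions restate Assumptions 4–6 of Freyaldenhoven (2023), as used in the online appendix of May 3, 2023. All our references are to that version.

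**Condition A.** Each column has a set $\mathcal A_k$ with $|\mathcal A_k|>c_0n$ on which its entries are bounded away from zero. All entries are bounded, and $\|\lambda_{\bullet k}^{*\mathcal A_k^c}\|_1=O(\sqrt n)$.

**Condition B.** The column of interest has $m(\lambda^*_{\bullet k},\mathcal A_k)>c_{\min}n^{3/4}$ for some $c_{\min}>0$ and all large $n$.

**Condition C.** The initial estimate satisfies $\Lambda^{0\top}\Lambda^0=nI$ and is entrywise within $O_p(n^{-1/2})$ of $\Lambda^*H$, where $H^{-1}$ is bounded.

In our examples $\Lambda^0$ spans $E$ exactly and $\Lambda^{*\top}\Lambda^*/n\to I$, so Condition C holds.

## 3 A Stylized Example with a Missing Minimum

Take $r=2$ and integers $q\to\infty$ with $q/n\to0$ and $n-q=2p$. Fix $\tau\in(0,2]$ and put $\eta_n=\sqrt{q/n}$. Before its first column is normalized, $\Lambda^*$ has $p$ rows $(1,1)$, $p$ rows $(1,-1)$, and the rows
$$(-t_j,\,1),\qquad t_j=\frac qn\min\Big\{\tau,\Big(\frac{2j}q-1+\eta_n\Big)_+\Big\},\qquad j=1,\dots,q. \tag{1}$$
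Let $\mathcal A_1$ consist of the first $2p$ rows. The first factor has almost no effect on the other $q$ outcomes, and its margin is approximately $q$.

Now add $x$ times the second column to the first and renormalize. The large loadings contribute a slope of about $-nx$ to the criterion. Each small loading raises the slope by $2$ as $x$ passes $t_j$. If all the $t_j$ were zero, these increases would occur together and create a minimum. In (1) they are spread just widely enough for the slope to stay negative.

With $\tau=2$, this spreading requires only $\delta\approx q^2/(4n)$. For $q\asymp n^{3/4}$, that is within the allowance of Condition A.

## 4 Limits to Identification

### 4.1 Exact Sparsity

We begin with an upper bound. Its second assertion is the classical vertex property of orthogonal $\ell_1$ fitting (Späth and Watson 1987).

**Theorem 1.** *For every $\Lambda^*$ and $m>0$, at most $r(1+\sqrt2\,n/m)^{r-1}$ local minima have margin at least $m$. There are at most $\binom n{r-1}$ local minima in total.*

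One might hope that regular, sparse true loadings force a much smaller count. They do not.

**Theorem 2.** *Fix $r\ge2$, $\epsilon>0$, and linearly independent unit vectors $w_1,\dots,w_r\in\mathbb R^r$, none parallel to a coordinate axis. There are constants $c,C,K>0$ such that, for all large $n$ and all integers*
$$K(\log n)^r\le m\le n/K,\qquad K\le m^*\le n/K,$$
*some loading matrix $\Lambda^*$ has the following properties.*

*(a) Every nonzero entry has absolute value in $[c,C]$, and $\Lambda^{*\top}\Lambda^*=nI+O(1)$. Each column has exactly $(r-1)m^*$ zeros and margin between $m^*/2$ and $2m^*$.*

*(b) For each $j$, at least $c(n/m)^{r-1}$ local minima lie within angle $\epsilon$ of $\Lambda^*w_j$. Each has margin at least $m$, at least $(r-1)m$ zeros, and $\ell_1$-norm at most $\min_k\|\lambda^*_{\bullet k}\|_1-cn$.*

The construction first makes the criterion almost constant near each $w_j$. It then groups some of the rows into equally spaced bundles, which turns each flat region into a lattice of minima. The difficulty is to achieve flatness when no true loading may be small but nonzero, since this excludes spherically distributed rows.

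Three consequences follow.

First, take $m^*\asymp n^{3/4}$ and $m=3m^*$. Conditions A–C hold for all $r$ factors, with exact sparsity. Yet order $n^{(r-1)/4}$ false minima beat every true column in norm, in number of zeros, and in margin. By Theorem 1, this order cannot be exceeded.

Second, take $m^*=\lfloor n/K\rfloor$ and $m=\lceil K(\log n)^r\rceil$. Even with true margins proportional to $n$, there can be order $n^{r-1}/(\log n)^{r(r-1)}$ false minima. This matches the total in Theorem 1 up to logarithms.

Third, the algorithm in Online Appendix E of Freyaldenhoven (2023) sorts local minima by norm and keeps the first $r$ that are linearly independent. Consider its idealized version, which finds every minimum and tests independence exactly. For small $\epsilon$, part (b) supplies $r$ independent minima below all the true columns. That version therefore returns no true column.

### 4.2 Approximate Sparsity

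We next allow approximate sparsity and estimation error. Let $\hat E$ be an $r$-dimensional estimate of $E$, let $\sigma$ be the sine of the largest principal angle between them, and put $\Delta=\sqrt2\,n\sigma$.

**Theorem 3.** *Let $(\lambda,\mathcal A)$ have $\delta<L$ and margin $m>0$. If*
$$m^2>4(L+\Delta)(\delta+\Delta), \tag{2}$$
*then the criterion on $\hat E$ has a local minimum $\bar\lambda$ with $\operatorname{dist}(\bar\lambda,\lambda)\le\theta^*+\sqrt2\sigma$, where*
$$\tan\frac{\theta^*}2=\frac{m-\sqrt{m^2-4(L+\Delta)(\delta+\Delta)}}{2(L+\Delta)}\le\frac{2(\delta+\Delta)}m .$$

The proof follows Freyaldenhoven's idea of comparing $\lambda$ with the boundary of a small neighborhood, but retains all constants. The example of Section 3 shows that this loses nothing asymptotically.

**Theorem 4.** *Consider the first column of the matrix (1), with $\sigma=0$. It has $L/n\to1$ and $m/q\to1$.*

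*(a) If $\tau=2$, then $4L\delta/m^2\to1$, and every local minimum is at angle at least $\pi/4-o(1)$ from $\lambda^*_{\bullet1}$.*

*(b) If $0<\tau<1$, then $4L\delta/m^2\to1-(1-\tau)^2$, and every local minimum is at angle at least $(1-o(1))\theta^*$ from $\lambda^*_{\bullet1}$.*

Thus the constant $4$ in (2) cannot be lowered. The bound $\theta^*$ is attained at every limiting ratio $4L\delta/m^2\in(0,1)$. Taking $q\sim2c_{\min}n^{3/4}$ in part (a) gives $\delta\sim c_{\min}^2\sqrt n$, and hence the following.

**Corollary 1.** *For every $c_{\min}>0$, some two-factor model satisfies Conditions A–C for its first factor and has no local minimum within angle $\pi/4-o(1)$ of $\lambda^*_{\bullet1}$.*

This contradicts Theorem 3 and Lemma 7 of Freyaldenhoven (2023) as stated. The proof of that lemma rotates by an angle proportional to $\bar Cn^{-1/4}$ and takes $\bar C$ large. The gain from the margin is of order $\bar C\sqrt n$. The loss on the active set is of order $\bar C^2\sqrt n$, so a large $\bar C$ does not make the gain dominate.

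Theorem 3 provides a repair. Condition C gives $\sigma=O_p(n^{-1/2})$. Under Conditions A and C, a margin with $m/n^{3/4}\to\infty$ therefore yields a local minimum at distance $O_p(\sqrt n/m)=o_p(n^{-1/4})$.

The same theorem also protects false minima. If $\Delta\le m^2/(64n)$, each minimum in Theorem 2(b) has a counterpart on $\hat E$ within distance $5m/(64n)$. These counterparts are distinct by (3) below. So order $n^{(r-1)/4}$ false minima can survive any estimation error with $\sigma=O(n^{-1/2})$.

### 4.3 Arbitrary Procedures

Fix $0<c<1<C$. Call $\lambda\in\mathbb S$ *$(\delta,m)$-admissible* if $\|\lambda\|_\infty\le C$ and, for some $\mathcal A$,
$$|\lambda_i|\ge c\ \text{ on }\mathcal A,\qquad \|\lambda^{\mathcal A^c}\|_1\le\delta,\qquad m(\lambda,\mathcal A)\ge m.$$
For $\delta>0$ and $m\ge0$, put $\varrho=\min\{\delta/m,\sqrt{\delta/n}\}$, with $\delta/0=\infty$.

**Theorem 5.** *(a) For every $E$, there is a list of at most $(1+4C/c)^r$ vectors, depending only on $E$ and $(c,C,\delta,m)$, such that every admissible vector is within distance $10\sqrt C\varrho$ of the list.*

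*(b) Suppose $r=2$, $1\le\delta=o(n)$ and $m=o(n)$. For large $n$, there is a space $E$ whose admissible vectors include an arc of angular length $\varrho/5$. The points of this arc are the first columns of observationally equivalent models whose second column has entries $\pm1$.*

By part (b), no procedure that reports a bounded list can guarantee accuracy $o(\varrho)$, even if it is told $E$. By part (a), accuracy $O(\varrho)$ is attainable when $E$ is known.

For $\delta\asymp\sqrt n$, we have $\varrho\asymp n^{-1/4}$ whenever $0\le m=O(n^{3/4})$. The rate $n^{-1/4}$ thus cannot be improved under Conditions A–C. With $E$ known, a margin of order $n^{3/4}$ is needed to guarantee this rate for local minimization, while the list in part (a) needs only a nonnegative margin.

## 5 Conclusion

Local minimization of the $\ell_1$-norm has two sharp limits. A margin $m$ narrows the candidates only to order $(n/m)^{r-1}$, over the range in Theorem 2. It guarantees a nearby minimum only when the off-support mass is below $m^2/(4L)$. A bounded list becomes possible once candidates are also required to have active loadings bounded away from zero, a restriction that the criterion does not impose.

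These are worst-case results and do not show that the criterion fails in any particular application. We leave open whether the logarithmic lower limit on $m$ in Theorem 2 can be removed.

## A Mathematical Appendix

### A.1 Proofs

**Proof of Theorem 1.** Let $\lambda\ne\pm\mu$ have margins at least $m$, with signs chosen so that their angle $\theta$ is at most $\pi/2$. Apply Lemma 1 with $\delta=0$ at each vector and add:
$$(\|\lambda\|_1+\|\mu\|_1)(1-\cos\theta)\ge2m\sin\theta.$$
Both norms are at most $n$, so $\tan(\theta/2)\ge m/n$ and
$$\operatorname{dist}(\lambda,\pm\mu)\ge2\sin(\theta/2)\ge\sqrt2\,m/n. \tag{3}$$
Margins never exceed $n$, so we may assume $a=m/(\sqrt2n)<1$. If there are $J$ such minima, the $2J$ open balls of radius $a$ about the points $\pm\lambda/\sqrt n$ are disjoint in $E$. Comparing volumes gives
$$2Ja^r\le(1+a)^r-(1-a)^r\le2ar(1+a)^{r-1},$$
which is the first claim.

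Next, suppose the rows of $\Lambda^*$ at which $\lambda$ vanishes have rank below $r-1$. Then some $v\in V(\lambda)$ vanishes at all of them. Near $\theta=0$, we have $\|\lambda\cos\theta+v\sin\theta\|_1=\|\lambda\|_1\cos\theta+b\sin\theta$ for some $b$, and this has no local minimum at zero. Each local minimum is therefore determined, up to sign, by $r-1$ independent rows. $\square$

**Proof of Theorem 2.** We construct the rows $a_i$ of a matrix $\Lambda$ and study $h(u)=\|\Lambda u\|_1=\sum_i|a_i\cdot u|$. Write $|\cdot|$ for the Euclidean norm on $\mathbb R^r$, and put $d=r-1$ and $D=(\log n)^r$.

The set $Z=\{e_1,\dots,e_r,w_1,\dots,w_r\}$ consists of pairwise nonparallel vectors. Say that $a$ *avoids* $z$ if $a\cdot z\ne0$. For each $z\in Z$, choose an orthonormal basis $f^z_1,\dots,f^z_d$ of $z^\perp$ whose members avoid all other elements of $Z$. A generic basis does so.

Take $\kappa=\sqrt{2/\pi}$, $\eta\in(0,\kappa)$ and $\mathcal B$ from Lemma 3, and set
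$$N=(\kappa-\eta/2)n,\qquad M=2m,\qquad s=2M/N.$$
We will choose a small constant $\rho>0$ and then a large $K$. The constants in $O(\cdot)$ depend on neither.

*Step 1: Rows attached to $e_k$.* Include $m^*$ copies of each of $f_1^{e_k},\dots,f_d^{e_k}$.

*Step 2: Rows attached to $w\in\{w_1,\dots,w_r\}$.* Apply Lemma 2 in $w^\perp$, with $\mathcal O$ the set of vectors that avoid $Z\setminus\{w\}$. This gives $\Omega,R,\rho_0,\omega_j,g_j,\gamma_j$. We require $\rho\le\rho_0$ for each $w$. For $x\perp w$, a row $\omega-tw$ contributes $|\omega\cdot x-t|$ to $h(w+x)$.

For each $l\le d$ and each integer $i$ with $|i|\le\rho/s$, include $M$ copies of $\omega_l-isw$. These rows contribute $G(\omega_l\cdot x)$, where $G(t)=M\sum_i|t-is|$. At each $t\in s\mathbb Z\cap[-\rho,\rho]$,
$$G(t)-G(0)=Nt^2/2,\qquad G'_\pm(t)=Nt\pm M. \tag{4}$$

For each $j>d$, let $\nu_j$ be the measure on $[-\rho,\rho]$ with density $Ng_j''/2$. Its mass is $\mu_j\le N\rho\gamma_j$. For $i=1,\dots,\lfloor\mu_j\rfloor$, let $t_{ji}$ be the first point with $\nu_j[-\rho,t_{ji}]=i$, and include the row $\omega_j-t_{ji}w$. These rows contribute $G_j(\omega_j\cdot x)$, where $G_j(t)=\sum_i|t-t_{ji}|$.

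The number of points $t_{ji}$ below $t$, strictly or weakly, is within $\min(1,\mu_j)$ of $\nu_j[-\rho,t]$. Hence, on $[-\rho,\rho]$,
$$|G'_{j,\pm}(t)-Ng_j'(t)-b_j|\le2\min(1,n\gamma_j),\qquad b_j=-Ng_j'(-\rho)-\lfloor\mu_j\rfloor. \tag{5}$$
This also holds when $\lfloor\mu_j\rfloor=0$. Since $|b_j|\le2N\rho\gamma_j$, the vector $b_w=\sum_{j>d}b_j\omega_j$ has length $O(\rho n)$.

There are $O(\rho n+m)$ rows attached to $w$. Let $H_w(x)$ be their total contribution to $h(w+x)$, so that $H_w(0)=O(\rho n)$. Define
$$\mathcal X_w=\{x\perp w:\ |x|\le\rho/R,\ \ \omega_l\cdot x\in s\mathbb Z\text{ for all }l\le d\}.$$
For $x\in\mathcal X_w$, $u=w+x$ and $y\perp w$, equations (4), (5) and Lemma 2 give
$$H_w(x)=H_w(0)+b_w\cdot x+N(|u|-1)+O(D), \tag{6}$$
$$H_w'(x;y)=b_w\cdot y+N\frac{u\cdot y}{|u|}+M\sum_{l\le d}|\omega_l\cdot y|+O(D|y|). \tag{7}$$
Here $H_w'(x;y)$ is the one-sided directional derivative, and (6) uses the integral of (5).

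*Step 3: The remaining rows.* For $z\in Z$, let $T_z$ be the sum of $\operatorname{sgn}(a_i\cdot z)a_i$ over all rows not attached to $z$. We want exactly $n$ rows and
$$\begin{aligned}
\Lambda^\top\Lambda&=nI+O(1),\\
T_{e_k}&=\kappa ne_k+O(1),\\
T_w&=(N-H_w(0))w-b_w+O(1).
\end{aligned} \tag{8}$$
Subtract the contributions of Steps 1 and 2 from the target row count and from the main terms in (8). In the notation of Lemma 3, the remainder is within $\eta n/2+O(\rho n+m+m^*)$ of $n\phi_0$. This is at most $\eta n$ for small $\rho$ and large $K$.

The remainder therefore equals $n\sum_{b\in\mathcal B}\alpha_b\phi(b)$ with $\alpha_b\ge0$. Add $\lfloor n\alpha_b\rfloor$ copies of each $b$. Then add at most $|\mathcal B|$ further members of $\mathcal B$ to reach $n$ rows. This establishes (8).

All rows are bounded. By compactness of the sets $\Omega$, there is a constant $c_1>0$ such that, for all small $\rho$,
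$$|a_i\cdot z|\ge c_1\quad\text{whenever row $i$ is not attached to }z. \tag{9}$$
Obtain $\Lambda^*$ by normalizing the columns of $\Lambda$. This multiplies each column by $1+O(1/n)$ and leaves $E$ unchanged.

For any $u$ of length between $1$ and $2$, the margin of the normalized vector $\Lambda u$ is the minimum of $h'(u;p)$ over $p$ with $\|\Lambda p\|_2^2=n$ and $\Lambda p\perp\Lambda u$. By (8), every such $p$ satisfies
$$|p|=1+O(1/n),\qquad p\cdot u=O(1/n). \tag{10}$$

*Step 4: The true columns.* Taking $z=e_k$ in (9) gives the bounds on the entries and shows that column $k$ has exactly $dm^*$ zeros. Near $e_k$,
$$h(u)=T_{e_k}\cdot u+m^*\sum_l|f_l^{e_k}\cdot u|.$$
Thus $\|\lambda^*_{\bullet k}\|_1=\kappa n+O(1)$. By (8) and (10),
$$h'(e_k;p)=m^*\sum_l|f^{e_k}_l\cdot p|+O(1).$$
The sum is at least $1-O(1/n)$, and some feasible $p$ lies within $O(1/n)$ of $f_1^{e_k}$. The margin is therefore $m^*+O(1)$. This proves (a) for large $K$.

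*Step 5: The false minima.* Let $u=w+x$ with $x\in\mathcal X_w$. For small $\rho$, (9) shows that the rows not attached to $w$ contribute the linear function with coefficient $T_w$ near $u$. Combining (6), (7) and (8),
$$h(u)=N|u|+O(D),\qquad h'(u;y)=N\frac{u\cdot y}{|u|}+M\sum_{l\le d}|\omega_l\cdot y|+O(D|y|)$$
for $y\perp w$.

Given a feasible $p$, write $p=y+(p\cdot w)u$. Then $y\perp w$, and (10) gives $1-O(1/n)\le|y|=O(1)$. By homogeneity of $h$,
$$h'(u;p)=h'(u;y)+(p\cdot w)h(u)=N\frac{u\cdot p}{|u|}+M\sum_{l\le d}|\omega_l\cdot y|+O(D).$$
The first term on the right is $O(1)$ by (10). By Lemma 2(i), the sum is at least $|y|/\sqrt2$. The margin is therefore at least $\sqrt2\,m-O(D)$, which exceeds $m$ for large $K$.

The normalized vector $\Lambda u$ is thus a local minimum. It has at least $dM$ zeros. Its $\ell_1$-norm is $N+O(D)$, which is below that of every true column by $\eta n/2-O(D)$. Its angle to $\Lambda^*w$ is at most $\rho+O(1/n)<\epsilon$.

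Finally, for $i\in\mathbb Z^d$, the solution of $\omega_l\cdot x=si_l$, $l\le d$, has $|x|\le\sqrt2s|i|$ by Lemma 2(i). Hence $|\mathcal X_w|$ is at least a constant times $(\rho/s)^d$, which has order $(n/m)^d$. Distinct $x$ give nonparallel $u$. This proves (b). $\square$

**Proof of Theorem 3.** Matching the principal vectors of $E$ and $\hat E$ gives an isometry $U:E\to\hat E$ with $\|Ux-x\|_2\le\sqrt2\sigma\|x\|_2$. The function $f(x)=\|Ux\|_1$ is therefore within $\Delta$ of $\|x\|_1$ on $\mathbb S$.

Let $x\in\mathbb S$ be at angle $\theta\le\pi/2$ from $\lambda$, and put $t=\tan(\theta/2)$. By Lemma 1,
$$f(x)-f(\lambda)\ge(L-\delta)\cos\theta+m\sin\theta-L-\delta-2\Delta=-\frac{2Q(t)}{1+t^2},$$
where $Q(t)=(L+\Delta)t^2-mt+\delta+\Delta$.

By (2), $Q$ has roots $0\le t_-<t_+$, with $t_-=\tan(\theta^*/2)$. Their product is below one, so $t_-<1$. Choose $t_1\in(t_-,\min\{t_+,1\})$. Then $f(x)>f(\lambda)$ whenever $t_-<t\le t_1$.

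A minimizer $\bar x$ of $f$ on the closed cap $\{t\le t_1\}$ thus has $t\le t_-$. It is interior to the cap, and so is a local minimum. Take $\bar\lambda=U\bar x$. $\square$

**Proof of Theorem 4.** Let $\lambda_1,\lambda_2$ be the unnormalized columns in (1). Their Gram matrix is $n(I+O(q/n))$, so $L/n\to1$. With $\bar\tau=\min(\tau,1)$, a Riemann sum gives
$$\delta\sim\sum_jt_j\sim\frac{q^2}n\int_0^1\min\{\tau,(2y-1)_+\}\,dy=\frac{q^2}{4n}(2\bar\tau-\bar\tau^2).$$

The two elements of $V(\lambda^*_{\bullet1})$ are $v=\pm(1+o(1))(\lambda_2+\gamma\lambda_1)$, where $\gamma=\sum_jt_j/\|\lambda_1\|_2^2=O(q^2/n^2)$. Hence $\|v^{\mathcal A_1^c}\|_1\sim q$ and $\beta(v)=O(n\gamma)=o(q)$. So $m\sim q$, and the stated limits of $4L\delta/m^2$ follow.

For $|x|<1$, put
$$H(x)=\|\lambda_1+x\lambda_2\|_1=2p+\sum_j|x-t_j|,$$
$$W(x)=\|\lambda_1+x\lambda_2\|_2^2=2p(1+x^2)+\sum_j(x-t_j)^2.$$
The criterion is proportional to $H/\sqrt W$. By the proof of Theorem 1, a local minimum must have a zero entry. For $|x|<1$, this forces $x\in\{t_1,\dots,t_q\}$.

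Let $0\le x<\tau q/n$, and let $J$ be the number of $t_j\le x$. By (1),
$$H'_+(x)=2J-q\le nx-\eta_nq.$$
Also $H/W=1+O(q/n)$ and $W'/2=nx-\sum_jt_j$. The right derivative of the criterion therefore has the sign of
$$H'_+-\frac HW\cdot\frac{W'}2\le-\eta_nq+O(q^2/n)=-q\big(\eta_n-O(\eta_n^2)\big)<0.$$
So there is no local minimum with $-1<x<\tau q/n$.

The angle between $\lambda_1+x\lambda_2$ and $\lambda_1$ is $(1+o(1))\arctan|x|$, uniformly for $|x|\le1$. If $\tau=2$, every $t_j$ is below $\tau q/n$. There is then no local minimum with $|x|<1$, which proves (a). If $\tau<1$, then
$$\theta^*\sim\frac mL\Big(1-\sqrt{1-4L\delta/m^2}\Big)\sim\frac{\tau q}n,$$
which proves (b). $\square$

**Proof of Theorem 5.** *Part (a).* Choose a maximal set of admissible vectors whose pairwise $\ell_\infty$-distances exceed $c/2$. Comparing volumes of $\ell_\infty$-balls in $E$ bounds its size by $(1+4C/c)^r$. Every admissible $\lambda$ has a list member $\mu$ with $\|\lambda-\mu\|_\infty\le c/2$.

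Let $\mathcal A$ and $\mathcal A'$ be their respective active sets. Write $\mu=\lambda\cos\theta+v\sin\theta$ with $v\in V(\lambda)$. Since $c<1$, we have $\theta\le\pi/2$.

On $\mathcal A^c\cap\mathcal A'$ we have $|\mu_i|\le2|\lambda_i|$. It follows that $\|\mu^{\mathcal A^c}\|_1\le3\delta$, and hence $\|v^{\mathcal A^c}\|_1\sin\theta\le4\delta$. On $\mathcal A$, the signs of $\lambda$ and $\mu$ agree. Therefore
$$\|\mu\|_1\le\|\lambda\|_1\cos\theta+\beta(v)\sin\theta+3\delta\le\|\lambda\|_1\cos\theta-m\sin\theta+7\delta.$$
Exchanging the two vectors and adding gives
$$(\|\lambda\|_1+\|\mu\|_1)(1-\cos\theta)+2m\sin\theta\le14\delta.$$
Both norms are at least $n/C$, so
$$\operatorname{dist}(\lambda,\mu)^2=2(1-\cos\theta)\le14C\delta/n.$$
Also $\operatorname{dist}(\lambda,\mu)\le\sqrt2\sin\theta\le10\delta/m$. These two bounds prove (a).

*Part (b).* Take the rows of Section 3 with every $t_j=0$ and $q=2(m+\sqrt{n\delta})+O(1)$, rounded upward so that $n-q$ is even. For $|x|\le x_0=\delta/(2q)$, normalize $\lambda_1+x\lambda_2$, and let $\mathcal A$ be the first $2p$ rows.

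The entries on $\mathcal A$ are $1+o(1)$. The others are $o(1)$ and have total mass $(1+o(1))q|x|\le\delta$. The orthogonal direction is $\lambda_2-(nx/2p)\lambda_1$, so the margin is $(1+o(1))(q-n|x|)$. Since $n|x|\le n\delta/(2q)\le q/8$, this is at least $m$ for large $n$.

These admissible vectors form an arc of angular length $(2+o(1))x_0\ge\varrho/5$. Each of them spans $E$ together with $\lambda_2$. Applying the inverse change of basis to the factors leaves $X$ unchanged. $\square$

### A.2 Auxiliary Lemmata

**Lemma 1.** *For $v\in V(\lambda)$ and $0\le\theta\le\pi/2$,*
$$\|\lambda\cos\theta+v\sin\theta\|_1\ge(L-\delta)\cos\theta+m(\lambda,\mathcal A)\sin\theta.$$

*Proof.* On $\mathcal A$, use $|y|\ge\operatorname{sgn}(\lambda_i)y$ to obtain the lower bound $L\cos\theta-\beta(v)\sin\theta$. On $\mathcal A^c$, the triangle inequality gives $\|v^{\mathcal A^c}\|_1\sin\theta-\delta\cos\theta$. Add the two. $\square$

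It is classical that polynomials are sums of powers of linear forms drawn from any open set (see Pinkus 2015). We need a quantitative version with convex summands.

**Lemma 2.** *Let $\mathcal O\subset\mathbb R^d$ be open and contain an orthonormal basis $f_1,\dots,f_d$. There exist a compact set $\Omega\subset\mathcal O$, a bound $R\ge1$ on the lengths of its elements, $\rho_0\in(0,1)$, vectors $\omega_j\in\Omega$ for $j\ge1$, and polynomials $g_j$ and numbers $\gamma_j$ for $j>d$, such that:*

*(i) $\sum_{l\le d}(\omega_l\cdot y)^2\ge|y|^2/2$ for all $y$.*

*(ii) $g_j(0)=g_j'(0)=0$ and $0\le g_j''\le\gamma_j$ on $[-\rho_0,\rho_0]$. Moreover, $\sum_j\gamma_j<\infty$ and $\sum_j\min(1,n\gamma_j)=O((\log n)^{d+1})$.*

*(iii) For $|x|\le\rho_0/R$,*
$$\sqrt{1+|x|^2}=1+\frac12\sum_{l\le d}(\omega_l\cdot x)^2+\sum_{j>d}g_j(\omega_j\cdot x),$$
*and the series may be differentiated term by term.*

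*Proof.* For $|x|<1$, the binomial series gives
$$\sqrt{1+|x|^2}=1+|x|^2/2+\sum_{k\ge4}P_k(x).$$
Here $P_k$ is homogeneous of degree $k$, and the absolute values of its coefficients sum to at most $d^k$.

Choose a closed cube in $\mathcal O$ with side $b>0$ and coordinates bounded in absolute value by $\bar b$. Let $\Gamma_k$ be its grid with $k+1$ equally spaced values per coordinate. Let $\ell_\xi$, $\xi\in\Gamma_k$, be the tensor-product Lagrange polynomials. Interpolation in $\omega$ gives
$$(\omega\cdot x)^k=\sum_{\xi\in\Gamma_k}\ell_\xi(\omega)(\xi\cdot x)^k. \tag{11}$$
In one dimension, the absolute coefficients of all the Lagrange polynomials sum to at most
$$\sum_{i=0}^k\frac{(1+\bar b)^k}{(b/k)^k\,i!\,(k-i)!}\le\Big(\frac{2e(1+\bar b)}b\Big)^k.$$
In $d$ dimensions, the bound is the $d$th power of this.

Comparing coefficients of $\omega$ in (11) expresses each monomial of degree $k$ in $x$, times a multinomial coefficient, through the powers $(\xi\cdot x)^k$. Hence, for a constant $B$,
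$$P_k(x)=\sum_{\xi\in\Gamma_k}c_{k\xi}(\xi\cdot x)^k,\qquad\sum_\xi|c_{k\xi}|\le B^k.$$

For $\zeta>0$, define
$$\gamma_{k\xi}=2\zeta|c_{k\xi}|(2B)^{-k},\qquad g_{k\xi}(t)=c_{k\xi}t^k+\frac{\gamma_{k\xi}}4t^2,\qquad S=\frac12\sum_{k,\xi}\gamma_{k\xi}\,\xi\xi^\top.$$
Since $\sum_\xi\gamma_{k\xi}\le2\zeta2^{-k}$, we have $\|S\|=O(\zeta)$. Choose $\zeta$ so small that $\|S\|\le1/2$ and $\omega_l=(I-S)^{1/2}f_l\in\mathcal O$ for $l\le d$. Then $\sum_l(\omega_l\cdot y)^2=y^\top(I-S)y$, which gives (i).

Let $\Omega$ be the cube together with $\omega_1,\dots,\omega_d$. Enumerate the pairs $(k,\xi)$ by $j>d$, with $\omega_j=\xi$.

Choose $\rho_0<1$ so that $k^2\rho_0^{k-2}\le\zeta(2B)^{-k}$ for all $k\ge4$. Then $|g''_{k\xi}-\gamma_{k\xi}/2|\le\gamma_{k\xi}/2$ on $[-\rho_0,\rho_0]$. Also,
$$\sum_j\min(1,n\gamma_j)\le\sum_k\min\{(k+1)^d,\,2\zeta n2^{-k}\}=O((\log n)^{d+1}).$$
This gives (ii).

Finally, $\sum_jg_j(\omega_j\cdot x)=\sum_kP_k(x)+x^\top Sx/2$, which gives the identity in (iii). The differentiated series converges uniformly because $\sum_j\gamma_j<\infty$. $\square$

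The last lemma is a finite moment-matching argument in the manner of Richter (1957). Distances between tuples are measured by the largest Euclidean distance between their components.

**Lemma 3.** *Let $Z$ be a finite set of pairwise nonparallel unit vectors in $\mathbb R^r$, and let $\kappa=\sqrt{2/\pi}$. In $\mathbb R\times\mathrm{Sym}_r\times(\mathbb R^r)^Z$, define*
$$\phi(a)=\big(1,\ aa^\top,\ (\operatorname{sgn}(a\cdot z)a)_{z\in Z}\big),\qquad\phi_0=\big(1,\ I,\ (\kappa z)_{z\in Z}\big).$$
*There exist $\eta>0$ and a finite set $\mathcal B$ of vectors avoiding every $z\in Z$, such that each point within $\eta$ of $\phi_0$ is a nonnegative combination of $\{\phi(b):b\in\mathcal B\}$.*

*Proof.* Let $\mathcal K$ be the convex cone generated by $\phi(a)$ over all $a$ that avoid every $z\in Z$. Suppose $\phi_0$ is not interior to $\mathcal K$. Then some nonzero linear functional $\psi$ is nonnegative on $\mathcal K$ and has $\psi(\phi_0)\le0$. Since $\phi_0=\mathbb E\,\phi(a)$ for $a\sim N(0,I)$, it follows that $\psi(\phi(a))=0$ almost everywhere.

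On each open chamber of the hyperplanes $z^\perp$, the function $\psi\circ\phi$ is a polynomial, so it is the zero polynomial. Its constant and quadratic coefficients therefore vanish. Its linear coefficient is $\sum_zs_z\psi_z$, where $(s_z)$ is the sign pattern of the chamber and $\psi_z$ is the component of $\psi$ indexed by $z$.

The hyperplanes are distinct. For each $z$, two chambers therefore differ only in $s_z$, which forces $\psi_z=0$. Thus $\psi=0$, a contradiction.

Hence $\phi_0$ is interior to a simplex contained in $\mathcal K$. Each vertex of this simplex is a finite nonnegative combination of values of $\phi$. Let $\mathcal B$ collect the vectors used. $\square$
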